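\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\ar{\leftarrow}
\def\no{\emph{not\/}}
\def\cl{\mathit{cl}}
\def\clip{\mathrm{clip}}
\def\Enc{\mathit{Enc}}
\def\Dec{\mathit{Dec}}
\def\Val{\mathit{Val}}
\def\pay{\mathit{pay}}
\def\sh{\mathit{shift}}
\def\Th{\mathit{Th}}
\def\beq{\begin{equation}}
\def\eeq#1{\label{#1}\end{equation}}

\begin{document}

\title{Eliminating a Counting Rule,\\
and the Monotone Complexity of Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule with a counting aggregate over $n$ atoms can be replaced by rules
without aggregates. We ask how large the replacement must be if it may use
auxiliary atoms and has to preserve stable models, one to one, in every
context. For the rule that derives an atom from at least $k$ out of $n$ atoms,
with $4\leq k\leq n/2$, the answer is $\Theta(n\log\log k)$. The variant of
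this rule that uses an equality aggregate needs only size $O(n)$. The proof
determines the monotone circuit complexity of threshold functions in the same
range. In particular, the complexity of majority is $\Theta(n\log\log n)$. The
best published bounds known to us are $\Omega(n)$ and $O(n\log n)$. Our upper
bound has very large constants and uses a probabilistic existence argument.
\end{abstract}

\section{Introduction}

The theory of strong equivalence \cite{lpv01} tells us when one part of an
answer set program can be exchanged for another without looking at the rest.
Lifschitz \cite{lif22} extended it to rules with the \verb|#count| aggregate.
In one of his examples the aggregate can be eliminated altogether. We are
interested in the cost of such elimination when the bound in the aggregate is
large. Consider the rules
\beq
\verb|q :- #count{X : p(X), X = 1..n} >= k.|
\eeq{ge}
and
\beq
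\verb|q :- #count{X : p(X), X = 1..n} = Y, Y >= k.|
\eeq{eq}
They behave differently when \verb|p| depends on \verb|q|. Take $n=2$, $k=1$,
and add
\beq
\verb|p(1).    p(2) :- q.|
\eeq{loop}
Then~(\ref{ge}) gives one stable model and~(\ref{eq}) gives none. This is
essentially an example from \cite{lif22}, where it is adapted from Gelfond and
Zhang \cite{gz19}.

We show that the two rules differ also in the cost of eliminating the
aggregate. With auxiliary atoms, rule~(\ref{eq}) can be replaced by a ground
program of size $O(n)$. For rule~(\ref{ge}) with $4\leq k\leq n/2$, the
smallest size is $\Theta(n\log\log k)$. In both cases we require a one-to-one
correspondence between stable models in every context. So translations
of~(\ref{ge}) cannot be linear in general, and those based on sorting networks
\cite{bj13} are not asymptotically optimal.

Contexts like~(\ref{loop}) force a replacement for~(\ref{ge}) to count without
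using negation. Our question thus leads to an old one: how many binary AND and
OR gates are needed to decide whether at least $k$ of $n$ bits are ones? The
sorting network of Ajtai, Koml\'os and Szemer\'edi \cite{aks83} gives
$O(n\log k)$, and the published lower bounds are linear \cite{dun88}. Most of
this paper is devoted to closing that gap.

Sections~\ref{sec:rules} and~\ref{sec:circuits} review rules with counting and
monotone circuits. Replacements are defined in Section~\ref{sec:repl}. Three
theorems are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. Earlier work, and the ideas borrowed from it, are
discussed in Section~\ref{sec:rw}.

\section{Review: rules with counting}\label{sec:rules}

We use the language mini-{\sc gringo} with counting \cite{lif22}, in which
rules stand for infinitary propositional formulas over precomputed atoms.
Such formulas are evaluated in the logic of here-and-there at pairs $(I,M)$ of
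sets of atoms with $I\subseteq M$. A set $M$ is a stable model of a set of
formulas if $(M,M)$ satisfies them and no pair $(I,M)$ with $I\neq M$ does
\cite{har17}.

Let $\#I$ be the number of atoms $p(1),\dots,p(n)$ that belong to $I$. The
definitions in \cite[Section~5]{lif22} imply that a lower bound on a count is
checked in $I$, and an upper bound is checked in $M$. Accordingly, we say that
\begin{itemize}
\item rule~(\ref{ge}) \emph{fires} at $(I,M)$ if $\#I\geq k$;
\item rule~(\ref{eq}) \emph{fires} at $(I,M)$ if $\#I=\#M\geq k$.
\end{itemize}
Each of the two rules is satisfied by $(I,M)$ iff its firing at $(I,M)$ implies
$q\in I$, and its firing at $(M,M)$ implies $q\in M$.

A \emph{plain program} is a finite set of basic rules, choice rules and
constraints, formed from precomputed atoms, whose bodies consist of literals.
Its \emph{size} is the number of occurrences of atoms in it. The \emph{reduct}
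$\Pi^M$ of a plain program $\Pi$ is formed in two steps. First delete the
constraints, the choice rules whose head atom is not in $M$, and the rules
containing a literal that begins with \no\ and is false in $M$. Then delete the
braces and all remaining literals that begin with \no. If $M$ satisfies $\Pi$,
then $(I,M)$ satisfies $\Pi$ iff $I$ is closed under $\Pi^M$.

\section{Review: monotone circuits}\label{sec:circuits}

A \emph{monotone circuit} is an acyclic directed graph whose nodes are inputs
and gates. Inputs have no predecessors. A gate is the conjunction or the
disjunction of its predecessors, of which there are at most two; this includes
the constants. For a set $A$ of inputs, $\cl(A)$ is the least set of nodes that
contains $A$ and is closed under the gates. This definition applies also to
\emph{circuits with cycles}, which are allowed below only when mentioned
explicitly. A circuit with $n$ inputs computes the \emph{threshold function}
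$\Th_{n,k}$ if its output node belongs to $\cl(A)$ exactly when $|A|\geq k$.
\emph{Majority} is the case $k=\lceil n/2\rceil$.

We write $[\cdots]$ for the truth value of a condition, $x^+$ for $\max(0,x)$,
and $\clip(x)$ for $\min(1,x^+)$. Logarithms are binary. We use three published
facts.
\begin{itemize}
\item[(F1)] A monotone circuit with $O(n\log n)$ gates can sort $n$ bits
\cite{aks83}.
\item[(F2)] For all $\Delta\geq3$ and $m\geq1$ there is a $\Delta$-regular
bipartite multigraph with $m$ vertices on each side such that all singular
values of its biadjacency matrix, except the largest, are at most
$2\sqrt\Delta$ \cite{mss18}.
\item[(F3)] If negation gates are allowed then $\Th_{n,k}$ can be computed with
$O(n)$ gates \cite{mp75}.
\end{itemize}

Our circuits operate with \emph{unary numbers}. An integer $x$ with
\emph{range} $R$, that is, with $0\leq x\leq R$, is represented by the bits
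$[x\geq1],\dots,[x\geq R]$. Minimum, maximum, and multiplication by a bit cost
$R$ gates. A nondecreasing function of one number, such as $(x-c)^+$, $cx$ or
$\lfloor x/c\rfloor$, requires only wires and constants. By (F1), numbers whose
ranges add up to $R$ can be summed with $O(R\log R)$ gates. Multiples of a
fixed fraction $1/K$ in a bounded interval are treated in the same way.
Subtracting one variable number from another is not available. To divide a
number into nearly equal shares we use the identity
\beq
\sum_{i=0}^{N-1}\left\lfloor\frac{x+i}N\right\rfloor=x .
\eeq{hermite}

\section{Replacing a rule by a plain program}\label{sec:repl}

Let $R$ be one of the rules (\ref{ge}), (\ref{eq}), and let $\Pi$ be a plain
program. The atoms of $\Pi$ other than $p(1),\dots,p(n),q$ are
\emph{auxiliary}. A \emph{context} is a set of infinitary propositional
formulas without auxiliary atoms. We call $\Pi$ a \emph{replacement} for $R$
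if, for every context $\Phi$, deleting auxiliary atoms is a bijection from the
stable models of $\Pi\cup\Phi$ onto the stable models of $\{R\}\cup\Phi$.

Without auxiliary atoms, this is strong equivalence in the sense of
\cite{lif22}. The general notion is in the spirit of visible strong equivalence
\cite{jn12}.

\section{The size of circuits and replacements}\label{sec:results}

The constants implied in the following statements are absolute.

\begin{theorem}\label{thm1}
If $4\leq k\leq n$ then $\Th_{n,k}$ is computed by a monotone circuit with
$O(n\log\log k)$ gates.
\end{theorem}

\begin{theorem}\label{thm2}
If $4\leq k\leq n/2$ then every monotone circuit computing $\Th_{n,k}$, even
with cycles, has $\Omega(n\log\log k)$ gates.
\end{theorem}

Thus the monotone complexity of majority is $\Theta(n\log\log n)$. (For the
lower bound with odd $n$, fix one input to 1.) Thresholding commutes with
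minimum and maximum, so the same is true of circuits of binary minimum and
maximum gates that compute the median of $n$ real numbers.

\begin{theorem}\label{thm3}
If $4\leq k\leq n/2$ then the smallest size of a replacement for
rule~(\ref{ge}) is $\Theta(n\log\log k)$. The upper bound is attained by a
nonrecursive program of basic rules without negation. Rule~(\ref{eq}) has a
replacement of size $O(n)$.
\end{theorem}

Here is the plan of the proof of Theorem~\ref{thm1}. We can afford to sort
groups of polylogarithmically many bits, and to do anything of polylogarithmic
cost with a sufficiently small sample of the sorted bits. The sampled ones,
called \emph{marks}, tell us approximately how many ones each group has.
Lemma~\ref{gadget} compresses a collection of groups so that any few of them,
selected by the marks, can be recovered exactly. Lemma~\ref{sparse} uses this to
count inputs in which ones are rare, and the general case is reduced to that
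one.

Selection is not a monotone operation: an additional mark may spoil a
selection that was correct before. We bound the error caused by a spoiled
selection, and arrange that spoiling it takes many additional marks. These
marks are themselves ones of the input. Leaving them uncounted compensates for
the error.

\section{Proofs}\label{sec:proofs}

The first lemma moves the entries of a sorted list to variable positions.

\begin{lemma}\label{spread}
Let $S$ be a power of~$2$. Let $\phi(0),\dots,\phi(S-1)$ be real numbers with
$-S<\phi(0)\leq0$ and $0\leq\phi(s)-\phi(s-1)\leq1$. Let $e$ be an integer with
$1\leq e\leq S$, and let $z_h$ $(h\in\mathbb Z)$ be bits such that $z_h=1$ for
$h<e$ and $z_h=0$ for $h>e$. There is a monotone circuit with $O(S\log S)$
gates, depending only on $S$, that computes all bits
$z_{\lceil\phi(s)\rceil}$ from $z_1,\dots,z_S$ and some control bits. The
control bits are computed by $S^{O(1)}$ monotone gates from the bits
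$[\phi(s)\leq h]$ and $[h\leq e]$, where $|h|\leq S$.
\end{lemma}

\begin{proof}
For $2^t\leq S$, a residue class $\rho$ modulo $2^t$, and a multiple $s$ of
$2^t$ with $0\leq s<S$, let $I(t,\rho,s)$ be the least element of $\rho$ that
is at least $\phi(s)$. We compute the $S$ bits $z_{I(t,\rho,s)}$ for decreasing
values of $t$. The case $t=0$ gives the result.

If $2^t=S$ and $\rho$ is the class of $h\in\{1,\dots,S\}$, the required bit is
$z_h\lor[\phi(0)\leq h-S]$. For smaller $t$, let $s'$ be $s$ rounded down to a
multiple of $2^{t+1}$. Split $\rho$ into classes $\rho_0,\rho_1$ modulo
$2^{t+1}$. Let $k_i$ be the control bit saying that some $h\in\rho_i$ satisfies
$\phi(s)\leq h\leq e$. We claim that
\[
z_{I(t,\rho,s)}=\bigvee_{i=0,1}\left(z_{I(t+1,\rho_i,s')}\land k_i\right).
\]
Let $I=I(t,\rho,s)$, and say $I\in\rho_0$. Since
$\phi(s')\leq I<\phi(s')+2^{t+1}$, we have $I=I(t+1,\rho_0,s')$. The first
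disjunct is therefore $z_I\land[I\leq e]$, which equals $z_I$. If the second
disjunct is true then $I+2^t\leq e$, so that $z_I=1$.
\end{proof}

An \emph{expression} is built from variables and constants by $+$, $\min$ and
$\max$; subexpressions may be shared. Its \emph{slope} is defined recursively.
It is 1 for a variable and 0 for a constant. The slope of a sum is the sum of
the slopes, and the slope of a minimum or maximum is the larger of the slopes.

\begin{lemma}\label{compl}
Let $\Psi$ be an expression of slope at most $\lambda$, where $\lambda$ is an
integer, and let $\Sigma$ be the sum of a list of variables that includes those
of $\Psi$. Then $\lambda\Sigma-\Psi$ equals an expression whose size is
polynomial in $\lambda$, the number of variables, and the size of~$\Psi$.
\end{lemma}

\begin{proof}
Treat the subexpressions in turn, each with its own slope in place of
$\lambda$; this coefficient can always be raised by adding copies of $\Sigma$.
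A constant is negated. For a variable, take the sum of the other variables. For
a sum, add the two expressions already constructed. Finally,
$\lambda\Sigma-\min(\Psi_1,\Psi_2)$ equals
$\max(\lambda\Sigma-\Psi_1,\lambda\Sigma-\Psi_2)$, and similarly for $\max$.
\end{proof}

\begin{lemma}\label{gadget}
For every sufficiently large integer $f$ and every positive integer
$\Lambda\leq f$ there are integers $N,H,b,K=f^{O(1)}$, with
\[
H\geq f^2,\qquad b\geq H,\qquad K\geq Nfb,
\]
and monotone circuits $\Enc$, $\Dec$ with the following properties. Put $B=bK$
and $L=HB$.
\begin{itemize}
\item[(a)] The inputs of $\Enc$ are unary numbers $d_i$ of range $L$, $m_i$ of
range $HK$, and $w_{\kappa i}$ of range $K$ $(0\leq i<N$,
$1\leq\kappa\leq f)$. It has $O(NL\log f)$ gates and at most $NL/f$ outputs.
\item[(b)] $\Dec$ has $f^{O(1)}$ gates. It reads the outputs of $\Enc$ and
produces $N$ unary numbers of range $f^{O(1)}$.
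\item[(c)] Assume that $bm_i\leq d_i\leq bm_i+b$ for all $i$, and let $\Omega$
be the sum of all $m_i$ and all $w_{\kappa i}$. Call $i$ \emph{selected} if,
for some $\kappa$, $w_{\kappa i}=K$ and $\sum_{i'}w_{\kappa i'}\leq fK$. If $i$
is selected then output number $i$ of $\Dec$ is
\beq
\Lambda d_i+\lfloor(\Omega+i)/N\rfloor .
\eeq{target}
\end{itemize}
\end{lemma}

\begin{proof}
We call the indices $i$ \emph{sources}. \emph{Row} $h$ of $d_i$ is the number
$\min(B,(d_i-(h-1)B)^+)$. We will copy rows into slots and add up slots of
different sources. The top row of a selected source will be added only to slots
that are full or empty. The marks then locate the sum modulo $B$ within a
short window, and most bits of the sum can be discarded.

Choose a prime $Q$ between $40f^3$ and $80f^3$, and put
\[
N=Q^2,\quad H=\lfloor Q^3/4\rfloor,\quad A=3f^2N,\quad T=4f^2N,\quad Y=40f .
\]
The numbers $b$ and $K$ are chosen in Step~6. The number $K$ will be a multiple
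of $Y$, and we put $W=B/Y$.

\medskip\noindent\emph{Step 1: slots and colors.}
Each source has \emph{slots} $s=1,\dots,Q^3$. They are divided into
\emph{stretches} $\{aN+1,\dots,aN+N\}$, $0\leq a<Q$. The mirror image of $s$
in its stretch is $s^*=(2a+1)N+1-s$. Thus $|s-s^*|<N$.

Identify the sources with the $Q^2$ affine functions $\ell_i$ on the field of
$Q$ elements. The \emph{color} of slot $s$ of source $i$ is $(s,\ell_i(a))$,
where $a$ is the stretch of $s$. There are $Q^4$ colors, each shared by $Q$
sources. For $i\neq i'$, the equation $\ell_i(a)=\ell_{i'}(a)$ has at most one
solution. If it has one, we say that $i$ and $i'$ \emph{meet} in stretch $a$.

\medskip\noindent\emph{Step 2: filling the slots.}
Define
\begin{gather*}
x_i=m_i/K,\qquad u_{\kappa i}=\clip(2w_{\kappa i}/K),\qquad
v_{\kappa i}=\clip(2w_{\kappa i}/K-1),\\
o_\kappa=\clip\Big(\sum_i w_{\kappa i}/K-f\Big),\qquad
\tau_i=2x_i+T+2T\sum_\kappa\min(v_{\kappa i},o_\kappa).
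\end{gather*}
For integers $s\geq0$ and sources $i,i'$ that meet in stretch $a$, let
\[
\alpha_{ii'}(s)=\min\big(N,(s-aN)^+\big),\qquad
\beta_{ii'}(s)=\min\big(2,(s+\tau_{i'}-(2a+1)N+1)^+\big).
\]
With $i'$ ranging over the sources that meet $i$, put
\begin{align*}
\gamma_i(s)&=\sum_\kappa\min\Big((2f+2)N,\sum_{i'}\alpha_{ii'}(s)\,u_{\kappa i'}\Big)
+\sum_{i'}\beta_{ii'}(s),\\
c_i(s)&=\max_{0\leq s'\leq s}\big(s'-\gamma_i(s')\big)-2T\sum_\kappa v_{\kappa i}.
\end{align*}
Every term of $\gamma_i$ is nondecreasing in $s$, and $0\leq\gamma_i\leq A$.
Since $A+2Tf\leq Q^3/2$, it follows that
\beq
-Q^3/2\leq c_i(0)\leq0,\qquad 0\leq c_i(s)-c_i(s-1)\leq1,\qquad c_i(Q^3)\geq2H .
\eeq{cprop}
The \emph{content} $y_{is}$ of slot $s$ of source $i$ is $B$ if
$\tau_i\geq s^*$. Otherwise it is row $\lceil c_i(s)/2\rceil$ of $d_i$.

If row $h$ of $d_i$ is not zero then $bm_i+b>(h-1)bK$, so that $x_i\geq h-1$.
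Consequently, with
\[
r_{is}=\max\big(\tau_i-s^*,\;2x_i+2-c_i(s)\big),
\]
we have
\beq
y_{is}=0\quad\hbox{whenever}\quad r_{is}<0 .
\eeq{empty}

\medskip\noindent\emph{Step 3: the outputs of $\Enc$.}
For $\epsilon\in\{0,1\}$ and $e\in\{0,\dots,f\}$ let
\[
O_\epsilon=\epsilon/2+\sum_\kappa o_\kappa,\qquad
\phi_{\epsilon e}(i)=\max_\kappa\min\Big(v_{\kappa i}-1,\;
\epsilon/2-e+\sum_{\kappa'\neq\kappa}o_{\kappa'}\Big).
\]
Note that $\phi_{\epsilon e}(i)\geq0$ implies $e\leq O_\epsilon$. Let
$\nu_{is}=(\lceil y_{is}/W\rceil-1)^+$; this number is less than $Y$.

Fix a color, with slot number $s$. Let $Z$ be the sum of the contents of its
$Q$ slots. Let $C_\epsilon$ be the maximum of $Ye+\nu_{is}$ over the sources
$i$ of this color and the $e$ with $\phi_{\epsilon e}(i)\geq0$, or 0 if there
are no such $i,e$. Then $C_\epsilon<Y(f+1)\leq Q$. The function
\[
\sh(C)=CB-(C\bmod Y)W
\]
is increasing. The outputs of $\Enc$ are the numbers $m_i$, $w_{\kappa i}$
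and, for every color and both values of $\epsilon$, the bits
\beq
[Z+\sh(C_\epsilon)\geq jB+z]\qquad(0\leq j<2Q,\ 1\leq z\leq W).
\eeq{bits}
There are $4Q^5B/Y\leq NL/(2f)$ such bits. The remaining $N(H+f)K$ outputs are
also at most $NL/(2f)$ in number.

\medskip\noindent\emph{Step 4: witnesses.}
Fix a source $i$ and a value $d\in\{1,\dots,L\}$. Write
\[
d=(h-1)B+\nu W+z\qquad(1\leq h\leq H,\ 0\leq\nu<Y,\ 1\leq z\leq W).
\]
A \emph{witness} for $i,d$ is a tuple $(s,\epsilon,e,l)$, where $s$ is a slot
and $0\leq l<Q$. Its \emph{rivals} are the $Q-1$ other sources that share the
color of slot $s$ of $i$. Its \emph{bit} is~(\ref{bits}) for that color, with
$j=l+Ye+\nu$. Its \emph{risk} $\Psi$ is the maximum of
\begin{itemize}
\item[(i)] $2h-2-c_i(s)$;
\item[(ii)] $\tau_i-s^*$;
\item[(iii)] the $(l+1)$-st largest of the numbers $r_{i's}$ over the rivals
$i'$, if $l<Q-1$;
\item[(iv)] $O_\epsilon-e-1$;
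\item[(v)] the numbers $\phi_{\epsilon e}(i')$ for all rivals $i'$.
\end{itemize}

\emph{Claim A. If a witness for $i,d$ has bit $1$ and negative risk then
$d_i\geq d$.}

Suppose $d_i<d$. By (i) and (ii), $y_{is}$ is a row of $d_i$ with index at
least $h$. Hence $y_{is}<\nu W+z$ and $\nu_{is}\leq\nu$. By (iii)
and~(\ref{empty}), $Z<lB+\nu W+z$. By (iv) and (v),
$C_\epsilon\leq Ye+\nu$. Therefore
\[
Z+\sh(C_\epsilon)<lB+\nu W+z+(Ye+\nu)B-\nu W=jB+z,
\]
and the bit is 0.

\medskip
\emph{Claim B. If $i$ is selected and $d_i\geq1$, then some witness for $i,d_i$
has bit $1$ and risk at most $-1/4$.}

Take $h,\nu,z$ for $d=d_i$. Let $s$ be the first slot with $c_i(s)\geq2h-1$.
By~(\ref{cprop}) it exists, $c_i(s)<2h$, and $c_i(s)>c_i(s-1)$. The last
inequality shows that the maximum in the definition of $c_i(s)$ is attained at
$s'=s$, and that
\beq
\gamma_i(s)-\gamma_i(s-1)<1 .
\eeq{live}
Term (i) is at most $-1$.

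Since $i$ is selected, $v_{\kappa i}=1$ and $o_\kappa=0$ for some $\kappa$.
Also $x_i\leq h$. Hence
\[
\tau_i\leq2h-T+2T\sum_\kappa v_{\kappa i},\qquad
s^*\geq s-N+1\geq2h-N+2T\sum_\kappa v_{\kappa i}.
\]
So term (ii) is at most $-1$, and $y_{is}=\nu W+z$.

Let $i'$ be a rival. It meets $i$ in the stretch of $s$. We show that
\beq
v_{\kappa i'}\leq o_\kappa\quad\hbox{for all }\kappa .
\eeq{covered}
Otherwise, for some $\kappa$ we have $v_{\kappa i'}>0$ and $o_\kappa<1$. The
former gives $u_{\kappa i'}=1$, and the latter gives
$\sum_{i''}u_{\kappa i''}\leq2f+2$. The term of $\gamma_i$ for this $\kappa$
then equals the second argument of its minimum. It grows by at least~1 between
$s-1$ and $s$, contrary to~(\ref{live}).

By~(\ref{covered}), $\tau_{i'}=2x_{i'}+T+2T\sum_\kappa v_{\kappa i'}$. Since
$T\geq A+N+2$,
\[
2x_{i'}+2-c_{i'}(s)\leq\tau_{i'}-T+2+A-s\leq\tau_{i'}-s^* .
\]
Thus $r_{i's}=\tau_{i'}-s^*$. This number is not strictly between $-1$ and $0$,
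because then $\beta_{ii'}$ would grow by 1 between $s-1$ and $s$. So either
$r_{i's}\geq0$ and $y_{i's}=B$, or $r_{i's}\leq-1$ and $y_{i's}=0$. Let $l$ be
the number of rivals of the first kind. Then term (iii) is at most $-1$, and
$Z=lB+\nu W+z$.

Choose $\epsilon$ so that the fractional part of $O_\epsilon$ is at most $1/2$,
and let $e=\lfloor O_\epsilon\rfloor$. Term (iv) is at most $-1/2$. For a rival
$i'$, (\ref{covered}) gives
\[
\phi_{\epsilon e}(i')\leq\max_\kappa\min(o_\kappa-1,\;1/2-o_\kappa)\leq-1/4 .
\]
On the other hand, $\phi_{\epsilon e}(i)\geq0$ because $i$ is selected.
Therefore $C_\epsilon=Ye+\nu$ and $Z+\sh(C_\epsilon)=jB+z$. The bit is 1, and
Claim~B is proved.

\medskip\noindent\emph{Step 5: the circuit $\Dec$.}
The numbers $\tau_i$, $-c_i(s)$, $r_{is}$, $O_\epsilon$,
$\phi_{\epsilon e}(i)$ and all risks are expressions in the variables $m_i/K$,
$w_{\kappa i}/K$. For (iii), use a sorting network of minima and maxima. The
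sizes, slopes and absolute values of these expressions are $f^{O(1)}$, with
bounds that do not depend on $b$ or $K$. Let $\lambda=f^{O(1)}$ be an integer
bounding their slopes. We will take $K=4\lambda NfbY$.

By Lemma~\ref{compl}, the number $\lambda\Omega/K-\Psi$ can be computed by a
monotone circuit for every risk $\Psi$. Output $i$ of $\Dec$ is the maximum of
$\lfloor(\Omega+i)/N\rfloor$ and the numbers
\beq
\Lambda\min(d,\,bm_i+b)+\lfloor(\min(\Omega,\omega)+i)/N\rfloor ,
\eeq{cand}
taken over all values $d$, all integers $\omega$ in the range of $\Omega$, and
all witnesses for $i,d$ such that the bit of the witness is 1 and
\beq
\lambda\Omega/K-\Psi\geq\lambda\omega/K+1/4 .
\eeq{cert}
This takes $f^{O(1)}$ gates, since $b$ and $K$ will be $f^{O(1)}$.

None of the numbers~(\ref{cand}) exceeds~(\ref{target}). Indeed, if
$\Omega-\omega<K/(4\lambda)$ then~(\ref{cert}) gives $\Psi<0$, and $d\leq d_i$
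by Claim~A. Otherwise $\Omega-\omega\geq Nfb$. Then the first summand
of~(\ref{cand}) is at most $\Lambda d_i+\Lambda b$, and the second is at most
$\lfloor(\Omega+i)/N\rfloor-fb$.

If $i$ is selected then~(\ref{target}) is attained. This is clear for $d_i=0$.
For $d_i\geq1$, take $d=d_i$, $\omega=\Omega$ and the witness from Claim~B.

\medskip\noindent\emph{Step 6: the size of $\Enc$.}
The rows are copied into slots by Lemma~\ref{spread}. Take $S$ to be the least
power of 2 above $Q^3$, $\phi=c_i/2$ and $e=\lfloor x_i\rfloor+1$. Apply the
lemma once for each $r\in\{1,\dots,B\}$, with $z_h=[d_i\geq(h-1)B+r]$. Its
hypotheses hold by~(\ref{cprop}) and because $(e-1)B\leq d_i\leq eB$. The $B$
copies share their control bits.

Copying the rows, filling the slots with $\tau_i\geq s^*$, and forming the sums
in~(\ref{bits}) take $O(Q^5B\log(QB))$ gates. Everything else, that is, the
expressions, the control bits and the numbers $C_\epsilon$, takes at most
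$f^cK\log K$ gates, where $c$ is an integer constant independent of $b$ and
$K$. Choose $b=Hf^c$, and then $K$ as in Step~5. Both bounds are now
$O(NL\log f)$.
\end{proof}

A \emph{$2$-lift} of a bipartite graph is determined by assigning a sign
$\sigma(xy)=\pm1$ to each edge. Every vertex $x$ is replaced by $x_0,x_1$. An
edge $xy$ is replaced by $x_0y_0,x_1y_1$ if its sign is positive, and by
$x_0y_1,x_1y_0$ otherwise. By $E(U,V)$ we denote the number of edges between
vertex sets $U$, $V$ on opposite sides. The point of the next lemma is that
$f_0$ does not depend on the degree.

\begin{lemma}\label{tower}
Let $J\geq3$, $D\leq2^J$ and $f_0=64J^7$. There are graphs $G_J,\dots,G_0$ such
that $G_J$ is the complete bipartite graph with $D$ vertices on each side,
$G_{j-1}$ is a $2$-lift of $G_j$, and in each $G_j$, for all $U$ and $V$,
\beq
E(U,V)\leq f_0(|U|+|V|)+2|U||V|/2^{J-j}.
\eeq{mix}
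\end{lemma}

\begin{proof}
Each graph has $m\leq4^J$ vertices on a side. Choose its signs so that
\beq
\Big|\sum_{x\in S,\,y\in S'}\sigma(xy)\Big|\leq\sqrt{4J\,E(S,S')\,(|S|+|S'|)}
\eeq{sign}
for all $S,S'$; the sum is over edges. This is possible because, for random
signs, Hoeffding's inequality bounds the probability of failure for nonempty
$S,S'$ by $2(4m)^{-|S|-|S'|}$, and these numbers add up to less than~1.

We prove~(\ref{mix}) by downward induction on $j$. Put $z=|U|+|V|$ and
$y_0=|U||V|/2^{J-j}$. For $i\geq j$, a vertex $x$ of $G_i$ has $2^{i-j}$
descendants in $G_j$. Let $\phi_i(x)$ be the fraction of them that lie in $U$,
and define $\psi_i$ from $V$ in the same way. Let
\[
R_i=2^{i-j}\sum_{xy\in G_i}\phi_i(x)\psi_i(y).
\]
Then $R_j=E(U,V)$ and $R_J=y_0$. For $i>j$,
\[
R_{i-1}-R_i=2^{i-j}\sum_{xy\in G_i}\sigma(xy)\phi'(x)\psi'(y),
\]
where $\phi'(x)=(\phi_{i-1}(x_0)-\phi_{i-1}(x_1))/2$, and similarly for $\psi'$.

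Expand the values of $|\phi'|$ in binary. This represents $\phi'$ as a sum of
at most $2J$ functions $\pm2^{-a}1_S$. Here $|S|\leq2^a|U|/2^{i-j}$, because
$|\phi'|\leq\phi_i$. Represent $\psi'$ in the same way by functions
$\pm2^{-a'}1_{S'}$. For each pair of terms we have, using the induction
hypothesis for the second inequality,
\[
|S|+|S'|\leq2^{a+a'}z/2^{i-j},\qquad
E(S,S')\leq2^{a+a'}(f_0z+2y_0)/2^{i-j}.
\]
By~(\ref{sign}), this pair contributes at most $\sqrt{4Jz(f_0z+2y_0)}$ to
$R_{i-1}-R_i$. There are at most $4J^3$ pairs for all $i$ together. Hence
\begin{align*}
E(U,V)&\leq y_0+\sqrt{64J^7z\,(f_0z+2y_0)}\\
&\leq y_0+\tfrac12f_0z+\tfrac12(f_0z+2y_0)=f_0z+2y_0.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{sparse}
For every sufficiently large $J$ there are a number $n_J$, with
$J2^J\leq n_J\leq J^{O(1)}2^J$, and a monotone circuit with $O(n_J\log J)$
gates that computes $\Th_{n_J,k}$ for all $k\leq2^J$.
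\end{lemma}

\begin{proof}
Put
\[
P=2J+2,\qquad F=(2P+1)(4f_0+4),\qquad \Lambda=2+2JP .
\]
Choose a prime $R$ with $FJ<R\leq2FJ$, and let $f=JPR$. Take $N,H,b,K,B,L$ from
Lemma~\ref{gadget}. A multiple $D$ of $N$, with $D=J^{O(1)}$, is chosen in
Step~6. Take the graphs $G_j$ from Lemma~\ref{tower}.

We will compute a unary number that equals $\Lambda$ times the number of ones
in the input whenever there are at most $2^J$ ones. By monotonicity, its bit
number $\Lambda k$ then computes $\Th_{n_J,k}$ on all inputs, for $k\leq2^J$.
So we assume below that the input has at most $2^J$ ones.

\medskip\noindent\emph{Step 1: sites and blocks.}
The $D^22^J$ edges of $G_0$ are called \emph{sites}. Each site $t$ has
$(b+1)HK$ input bits of its own; this defines $n_J$. Sort these bits. Every
$(b+1)$-st of them goes into a unary number $m(t)$, the \emph{marks} of $t$.
The others form a unary number $d(t)$. Thus $bm(t)\leq d(t)\leq bm(t)+b$.

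An edge $e$ of $G_j$ is a \emph{block of level $j$}. We identify it with the
set of the $2^j$ sites that descend from it. A block of positive level is the
union of its two children. By $m(e)$, $d(e)$ we denote sums over the sites of
$e$, and by $m$, $d$ sums over all sites. We need to compute $\Lambda(d+m)$.

\medskip\noindent\emph{Step 2: rounds.}
Fix a level $j<J$, and put
\[
\mu=2^jK,\qquad\theta_\rho=(2P-2\rho+1)\mu\qquad(0\leq\rho\leq P).
\]
Each block of this level tries its two endpoints in turn, looking for one
that is not overloaded. It starts with the \emph{deposit}
$\pi_0(e)=\min(m(e),\theta_0)$. Number the sides of $G_j$ by 0 and~1. In round
$\rho=0,\dots,P-1$, block $e$ visits its endpoint $v$ on side $\rho\bmod2$.
Define
\begin{gather*}
w_\rho(e)=\min(\pi_\rho(e),\mu),\qquad r_\rho(e)=(\pi_\rho(e)-\mu)^+,\qquad
\ell_\rho(v)=\sum_{e'}w_\rho(e'),\\
\pi_{\rho+1}(e)=\min\Big(r_\rho(e),
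\big(\ell_\rho(v)+\sum_{e'\leq e}r_\rho(e')-F\mu\big)^+\Big),
\end{gather*}
where $e'$ ranges over the edges at $v$, taken in a fixed order. We call $v$
\emph{overloaded} in round $\rho$ if $\ell_\rho(v)\geq F\mu$. In that case
\beq
\pi_{\rho+1}(e)=(\pi_\rho(e)-\mu)^+ .
\eeq{pass}
In all cases, the sum of the deposits at $v$ decreases in this round by
\beq
\max\Big(\ell_\rho(v),\min\big(F\mu,\sum_{e'}\pi_\rho(e')\big)\Big).
\eeq{absorb}

Let $S_\rho$ be the sum of all deposits $\pi_\rho(e)$ of level $j$. Then
$S_\rho\leq S_0\leq2^J$. If $\pi_{\rho+2}(e)>0$, then the deposits at the
endpoint visited by $e$ add up to more than $F\mu$, both in round $\rho$ and in
round $\rho+1$. All such blocks therefore join two sets of at most
$S_\rho/(F\mu)\leq2^{J-j}$ vertices. By~(\ref{mix}),
\[
S_{\rho+2}\leq\theta_0\,(2f_0+2)\,S_\rho/(F\mu)=S_\rho/2 .
\]
Consequently $\pi_P(e)=0$ for all $e$.

\medskip\noindent\emph{Step 3: reading a block.}
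Label each edge of each $G_j$ by its ancestor in $G_J$. At every vertex of
$G_J$, divide the $D$ edges into \emph{groups} of $N$. Through the labels, this
divides the edges at every vertex of every $G_j$.

For each vertex of $G_0$ and each of its groups, install a copy of $\Enc$. Its
sources are the sites $t$ of the group, with the numbers $d(t)$, $m(t)$. Its
indices $\kappa$ are the pairs $(j,\rho)$ such that $j<J$, $\rho<P$, and
$\rho\bmod2$ is the side of the vertex. If $t$ is site number $\iota$
$(0\leq\iota<2^j)$ of the block $e$ of level $j$, its input $w_{\kappa t}$ is
\[
\lfloor(w_\rho(e)+\iota)/2^j\rfloor .
\]
Unused inputs are 0. Each site $t$ is a source of two copies of $\Enc$, one on
each side. By $\pay_0(t)$, $\pay_1(t)$ we denote the corresponding second
summands of~(\ref{target}). By $\pay_\sigma(e)$ we denote the sum of
$\pay_\sigma(t)$ over $t\in e$. These numbers are computed directly from the
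marks.

Assign to the $D/N$ groups at a vertex of $G_J$ distinct polynomials of degree
less than $J$ over the field of $R$ elements. The $R$ points on the graph of
its polynomial are the \emph{buckets} of a group. Two groups share fewer than
$J$ buckets. So in any collection of at most $F$ groups, each has a bucket not
shared with the others.

Fix $(j,\rho)$ and a vertex $v$ of $G_j$ on side $\sigma=\rho\bmod2$. Call a
group at $v$ \emph{open} if it contains a block $e$ with $w_\rho(e)=\mu$. For
each descendant of $v$ in $G_0$ and each of the $R^2$ buckets, take the bitwise
disjunction of the outputs of $\Enc$ over the open groups that have this
bucket, and apply $\Dec$ to it. Then, for each bucket and each $i<N$, add up
output $i$ over the $2^j$ descendants of $v$. If $e$ is member number $i$ of its
group at $v$, let $M_\rho(e)$ be the minimum of these sums over the $R$ buckets
of that group.

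We claim that if $w_\rho(e)=\mu$ and $v$ is not overloaded in round $\rho$ then
\beq
M_\rho(e)=\Lambda d(e)+\pay_\sigma(e).
\eeq{read}
Indeed, each site $t$ of $e$ has $w_{\kappa t}=K$ for $\kappa=(j,\rho)$. In its
copy of $\Enc$, the inputs with this $\kappa$ add up to at most
$\ell_\rho(v)/2^j+N\leq fK$. So $t$ is selected. The group of $e$ is open, and
fewer than $F$ groups are open. In a bucket that it does not share with other
open groups, the sum is the right-hand side of~(\ref{read}), by
Lemma~\ref{gadget}. In its other buckets the sum is at least as large, because
$\Dec$ is monotone.

\medskip\noindent\emph{Step 4: the value of a block.}
For a block of level less than $J$, let $\pi(e)=\sum_{\rho=1}^P\pi_\rho(e)$.
For a block of level $J$, let $\pi(e)=0$. The \emph{value} of $e$ is
\[
V(e)=\Lambda d(e)+\pay_0(e)+\pay_1(e)+\sum_{e'\subseteq e}\pi(e'),
\]
where $e'$ ranges over all blocks contained in $e$.

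Let $e$ have level $j<J$, let $\rho<P$, and let $\sigma=\rho\bmod2$. Define the
estimate $E_\rho(e)$ to be 0 if $\pi_\rho(e)<\theta_\rho$. Otherwise it is
\begin{align*}
&\min\big(M_\rho(e),\;\Lambda b(m(e)+2^j)+\pay_\sigma(e)\big)+\pay_{1-\sigma}(e)\\
&\qquad+\sum_{e'\subsetneq e}\pi(e')
+\sum_{1\leq\rho'\leq P,\ \rho'\neq\rho+1}\pi_{\rho'}(e)
+\min(\pi_{\rho+1}(e),\theta_{\rho+1}).
\end{align*}
We claim that $E_\rho(e)\leq V(e)$. Assume $\pi_\rho(e)\geq\theta_\rho$, so
that $w_\rho(e)=\mu$. If the endpoint visited in round $\rho$ is not
overloaded, the claim follows from~(\ref{read}). If it is overloaded,
then~(\ref{pass}) gives $\pi_{\rho+1}(e)\geq\theta_{\rho+1}+\mu$. Since
$bm(e)\leq d(e)$,
\[
E_\rho(e)\leq V(e)+\Lambda b2^j-\mu\leq V(e).
\]

Call a block $e$ of level $j$ \emph{heavy} if $m(e)\geq(2P+1)2^jK$. No block of
level $J$ is heavy. If $e$ is heavy then $E_\rho(e)=V(e)$ for some $\rho$. To
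see this, take the last $\rho$ with $\pi_\rho(e)\geq\theta_\rho$. It exists
because $\pi_0(e)=\theta_0$, and it is less than $P$ because $\pi_P(e)=0$. Then
$\pi_{\rho+1}(e)<\theta_{\rho+1}$, so the visited endpoint is not overloaded.
Now use~(\ref{read}) and the inequality $d(e)\leq b(m(e)+2^j)$.

\medskip\noindent\emph{Step 5: adding up.}
For a block of level $j$,
\beq
V(e)-\Lambda d(e)\leq2^jK\big(2H+2f+JP(2P+1)\big)\leq5\cdot2^jHK .
\eeq{paybound}
Call $e$ \emph{moderate} if $m(e)<(2P+1)2^{j+1}K$. The value of a moderate
block is at most
\[
X_j=\Lambda(4P+8)2^jB .
\]
We compute numbers $\Val(e)$ of range $X_j$. For a site, $\Val(e)$ is
$\min(X_0,V(e))$, computed directly. For a block with children $e'$, $e''$,
\[
\Val(e)=\min\Big(X_j,\max\big(\pi(e)+\Val(e')+\Val(e''),\;\max_\rho E_\rho(e)\big)\Big),
\]
where the estimates are omitted at level $J$.

By induction, $\Val(e)\leq V(e)$, with equality if $e$ is moderate. For a heavy
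moderate block, equality follows from Step~4. If a block of positive level is
not heavy then both of its children are moderate, and the induction hypothesis
applies. In particular, $\Val(e)=V(e)$ for all blocks of level~$J$.

Let $S_{j,\rho}$ and $W_{j,\rho}$ be the sums of $\pi_\rho(e)$ and of
$w_\rho(e)$ over the blocks of level $j$. By~(\ref{hermite}), the values of the
blocks of level $J$ add up to
\[
\Lambda d+2m+\sum_{j<J}\sum_{\rho<P}(W_{j,\rho}+S_{j,\rho+1}).
\]
To get $\Lambda(d+m)$, it remains to add the $2JP$ numbers $m-W_{j,\rho}$ and
$m-S_{j,\rho+1}$. They can be computed without subtraction. The number
$m-S_{j,\rho}$ is the sum of the numbers $(m(e)-\theta_0)^+$ over the blocks of
level $j$, and of the numbers~(\ref{absorb}) for the rounds before $\rho$.
Furthermore, $m-W_{j,\rho}=(m-S_{j,\rho})+\sum_er_\rho(e)$.

\medskip\noindent\emph{Step 6: the size.}
The circuit is acyclic. The rounds depend only on the marks, the readings
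depend on the rounds and the sorted sites, and the numbers $\Val(e)$ are
computed last. In the estimates below, note that $\log n_J=O(J)$.

Sorting the sites and all copies of $\Enc$ take $O(n_J\log J)$ gates. Every
output of $\Enc$ goes to at most $JPR=f$ buckets. By Lemma~\ref{gadget}(a),
the disjunctions in Step~3 therefore take $O(n_J)$ gates.

The copies of $\Dec$ and the sums of their outputs take at most $J^c$ gates
per vertex of $G_0$. Here $c$ is a constant that does not depend on $D$, as
long as $D\leq2^J$. Let $D$ be the least multiple of $N$ that exceeds $J^c$.
Then this part takes $O(n_J)$ gates.

Next consider the numbers computed from marks alone: those in Step~2, the
payments, their sums over blocks, and the corrections at the end of Step~5.
The partial sums in the definition of $\pi_{\rho+1}$ are computed one after
another and truncated at $F\mu+\theta_0$. In view of~(\ref{paybound}), for each
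level and round the ranges of the summands add up to $O(HK)$ per site. The cost
is $O(J^3n_J/b)=O(n_J)$.

Finally, in computing $M_\rho(e)$, $E_\rho(e)$ and $\Val(e)$ we truncate all
numbers at $X_j$, which does not change $\Val(e)$. This takes $O(P(R+J)X_j)$
gates per block. Since $X_j=O(J^3)\,2^jL/H$, the cost for all levels,
including the final sum, is $O(J^5Rn_J/H)$. This is $O(n_J)$ because
$H\geq f^2$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm1}}

\noindent
We first extend Lemma~\ref{sparse} to every large number $n$ of inputs. Take
the largest $J$ with $n_J\leq n$. Then $n<n_{J+1}\leq J^{O(1)}2^J$. Split the
inputs into $\lceil n/n_J\rceil$ parts, padded with zeros. Count each part up to
$2^J$ and add the results; the addition takes $O(n)$ gates. Thus, for some
constant $c$,
\beq
\hbox{$O(n\log\log n)$ gates compute $\Th_{n,k}$ for all $k\leq n/\log^cn$.}
\eeq{low}
Exchange conjunctions with disjunctions, and 0 with 1, in this circuit. The
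result decides, for the same $k$, whether the input has fewer than $k$ zeros.

Next we compute $\Th_{n,k}$ for arbitrary $k$ with $O(n\log\log n)$ gates. Let
$\Delta$ be an even integer of order $\log^{2c+1}n$. Padding with constants
reduces the problem to majority on $n'$ inputs, where $2n\leq n'\leq3n$ and
$\Delta^2$ divides $n'$. Take the graph from (F2) with $n'/\Delta^2$ vertices
on each side. Each left vertex sorts $\Delta^2$ inputs and deals the sorted
bits cyclically to its $\Delta$ edges. Each right vertex sorts the $\Delta^2$
bits that it receives. Call the larger half of these bits \emph{upper}, and the
other half \emph{lower}. So far we have used $O(n\log\log n)$ gates and
preserved the number of ones.

Suppose that the input has exactly $n'/2$ ones. The fraction of ones at a right
vertex is within $1/\Delta$ of the average of the fractions at its neighbors.
By (F2), the root mean square deviation of these averages from $1/2$ is at most
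$1/\sqrt\Delta$. Hence there are at most $2n'/\sqrt\Delta$ lower ones. The
number of upper zeros is the same. Now take the disjunction, over
$0\leq v\leq2n'/\sqrt\Delta$, of the conditions
\[
\hbox{there are at least $v$ lower ones and at most $v$ upper zeros.}
\]
By~(\ref{low}) and its dual, this takes $O(n\log\log n)$ gates. Each of the
conditions implies that there are at least $n'/2$ ones. The disjunction is true
if there are exactly $n'/2$ ones, and by monotonicity it is true if there are
more. So it computes majority.

This proves the theorem for $k^2\geq n$. If $k^2<n$ and $k$ is large, split the
inputs into $\lceil n/k^2\rceil$ parts of size $k^2$. Count each part up to $k$
using~(\ref{low}). Then add the results one by one, truncating at $k$; each
addition takes $O(k\log k)$ gates. The total is $O(n\log\log k)$. For bounded
$k$, adding the inputs one by one takes $O(n)$ gates.\qed

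\medskip\noindent\emph{Proof of Theorem~\ref{thm2}}

\noindent
By inserting gates with one predecessor, we can make every node have at most
two successors. This increases the size by a constant factor. Suppose that the
resulting circuit has at most $Cn$ nodes, where $C$ is a positive integer.
Identify its inputs with $1,\dots,n$. Define
\[
t=2^{4C+5},\qquad b_i=(9C)^i,\qquad k_t=2,\qquad k_i=8b_{i+1}k_{i+1}\quad(0\leq i<t).
\]
Then $\log\log k_0=O(C)$. We will derive a contradiction from the assumption
$k\geq100Ck_0^2$. This shows that $\log\log k=O(C)$. Since every input must
have a successor, there are $\Omega(n)$ gates in any case, and the theorem
follows.

We construct sets of inputs $B_0\subseteq\dots\subseteq B_t$ with
$|B_i|=k-k_i$. The set $B_0$ is arbitrary. For $0\leq x\leq n$, let $U_i(x)$ be
the union of the sets $\cl(B_i\cup S)$ over all $S\subseteq\{1,\dots,x\}$ with
$|S|\leq b_i$. It grows with both $i$ and $x$.

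Suppose that $B_i$ has been constructed and $i<t$. The sets
$D(x)=U_i(x)\setminus U_i(x-1)$ are disjoint. Let $X$ be the set of inputs
$x\notin B_i$ with $|D(x)|\leq4C$. Since $k\leq n/2$, we have $|X|\geq n/4$.

Let $x\in X$; then $x\in D(x)$. Let $E(x)$ be the set of nodes reachable from
$x$ by paths within $D(x)$. Its \emph{boundary} consists of the successors of
its nodes that are not in $E(x)$. The boundary has at most $8C$ nodes, and none
of them is in $D(x)$. A boundary node therefore either belongs to $U_i(x-1)$ or
does not belong to $U_i(x)$. Nodes of the second kind form the \emph{fence} of
$x$. Choose $S(x)\subseteq\{1,\dots,x-1\}$, with
$|S(x)|\leq8Cb_i<b_{i+1}$, such that $\cl(B_i\cup S(x))$ contains all nodes of
the first kind. We say that $x$ \emph{escapes} over a set $Z\supseteq B_i$ if
$\cl(Z\cup S(x)\cup\{x\})$ meets the fence of $x$.

\medskip
\emph{Claim. There is a set $Z\supseteq B_i$ of $k-k_{i+1}$ inputs over which
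at least a quarter of the elements of $X$ escape.}

Suppose not. Let $m=4k_{i+1}$, and choose $x_1,\dots,x_m$ from $X$ uniformly
and independently. Let
\[
Z=B_i\cup S(x_1)\cup\dots\cup S(x_m)\cup\{1,\dots,z\},
\]
where $z$ is the least number for which $|Z|=k-k_{i+1}$. It exists because
$mb_{i+1}=k_i/2$. Define $Z_l$ in the same way with $x_l$ left out. Then $Z_l$
is independent of $x_l$, and $Z\subseteq Z_l\cup S(x_l)$.

If $x_l$ escapes over $Z$ then it escapes over $Z_l$, and the probability of
this is less than $1/4$. So, with probability more than $1/2$, more than $m/2$
of the $x_l$ do not escape over $Z$.

Two other events are unlikely. First, if $x_l\in Z$ then
$x_l\in Z_l\setminus B_i$, which has probability at most $k_0/|X|$. Second,
let $N(x)$ be $E(x)$ together with its boundary. It has at most $12C$ nodes,
and each node belongs to at most three of the sets $N(x)$. So, for $l\neq l'$,
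the sets $N(x_l)$ and $N(x_{l'})$ intersect with probability at most $36C/|X|$.
For all $l,l'$ together, these events have probability at most
$76Ck_0^2/n<1/2$.

We thus obtain $Z$ and a set $X'\subseteq X\setminus Z$ of at least $k_{i+1}$
inputs. For $x\in X'$ we have $S(x)\subseteq Z$, the input $x$ does not escape
over $Z$, and the sets $N(x)$ are disjoint. Let
$Y(x)=\cl(Z\cup\{x\})\setminus\cl(Z)$. By induction on derivations, every node
of $Y(x)$ is reachable from $x$ within $Y(x)$. But $Y(x)$ contains no boundary
node: those of the first kind are in $\cl(Z)$, and $x$ does not escape. Hence
$Y(x)\subseteq E(x)$.

It follows that no gate has predecessors in two different sets $Y(x)$.
Consequently the union of the sets $\cl(Z\cup\{x\})$ over $x\in X'$ is closed
under the gates. It contains at least $k$ inputs, so it contains the output.
This is impossible, because $|Z\cup\{x\}|<k$. The claim is proved.

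\medskip
Take the set given by the claim as $B_{i+1}$. If $x$ escapes over it, then some
node of the fence of $x$ belongs to $U_{i+1}(x)\setminus U_i(x)$. This node is
reachable from $x$ by a path of length at most $4C$. For fixed $x$ there are
fewer than $2^{4C+1}$ such nodes, and each enters $U_i(x)$ only once. So the
number of escapes in all $t$ stages is less than $2^{4C+1}n$. By the claim, it
is at least $tn/16=2^{4C+1}n$, a contradiction.\qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm3}}

\noindent
\emph{Lower bound.} Let $\Pi$ be a replacement for~(\ref{ge}), and let
$A_0=\{p(1),\dots,p(n)\}$. Rule~(\ref{ge}) with the facts $A_0$ has exactly one
stable model, $A_0\cup\{q\}$. So $\Pi\cup A_0$ has exactly one stable model
$M$. We show that, for $A\subseteq A_0$, the closure of $A$ under $\Pi^M$
contains $q$ iff $|A|\geq k$. Consider the context
\[
\Phi_A=A\cup\{p(i)\ar q : 1\leq i\leq n\},
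\]
which generalizes~(\ref{loop}). The set $A_0\cup\{q\}$ is a stable model
of~(\ref{ge}) in this context iff $|A|\geq k$.

Let $|A|\geq k$, and let $M'$ be the corresponding stable model of
$\Pi\cup\Phi_A$. It is the least set closed under $\Pi^{M'}\cup\Phi_A$, and it
contains $A_0$. It is therefore also the least set closed under
$\Pi^{M'}\cup A_0$, so that $M'=M$. If the closure of $A$ under $\Pi^M$ did not
contain $q$, it would be closed under $\Phi_A$ and smaller than $M$, which is
impossible.

Conversely, suppose that this closure contains $q$. Then the least set closed
under $\Pi^M\cup\Phi_A$ contains $A_0$, so it equals $M$. Thus $M$ is a stable
model of $\Pi\cup\Phi_A$, and $|A|\geq k$.

Represent each rule of $\Pi^M$ by the conjunction of its body. Represent each
atom by the disjunction of the rules for it, together with an input in the case
of $p(i)$. We get a monotone circuit with cycles that computes $\Th_{n,k}$.
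Every $p(i)$ must occur in $\Pi$, so the size of this circuit is linear in the
size of $\Pi$. Theorem~\ref{thm2} applies.

\medskip\noindent\emph{Upper bounds.}
Consider a program $\Pi$ consisting of a rule $q\ar g$, where $g$ is auxiliary,
and of \emph{definitions}. These are basic rules with auxiliary heads whose
bodies mention only atoms $p(i)$ and auxiliary atoms that precede the head in a
fixed order. For sets $I\subseteq M$ without auxiliary atoms, let $M^+$ be the
result of extending $M$ by applying the definitions in that order. Let $I^+$ be
the closure of $I$ under the reduct of the definitions relative to $M^+$. Then
$I^+\subseteq M^+$, with equality if $I=M$. We claim that $\Pi$ is a
replacement for a rule $R$ provided that, for all such $I$ and $M$,
\beq
g\in I^+\quad\hbox{iff}\quad R\hbox{ fires at }(I,M).
\eeq{fires}

Let $M'$ be a stable model of $\Pi\cup\Phi$, and let $M$ be its part without
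auxiliary atoms. The closure of $M$ under the reduct of the definitions
relative to $M'$, paired with $M'$, satisfies $\Pi\cup\Phi$. So this closure
is $M'$, and induction along the order gives $M'=M^+$.

It remains to check that $M^+$ is stable for $\Pi\cup\Phi$ iff $M$ is stable
for $\{R\}\cup\Phi$. By~(\ref{fires}), $(I^+,M^+)$ satisfies the former iff
$(I,M)$ satisfies the latter. Moreover, suppose that $(I',M^+)$ satisfies
$\Pi\cup\Phi$, and let $I$ be the part of $I'$ without auxiliary atoms. Then
$I^+\subseteq I'$, and $(I^+,M^+)$ satisfies $\Pi\cup\Phi$ as well. So it is
enough to test the stability of $M^+$ against the sets $I^+$, and the claim
follows.

For rule~(\ref{ge}), write the gates of the circuit from Theorem~\ref{thm1} as
definitions, with $g$ for the output. Then $g\in I^+$ iff $\#I\geq k$.

For rule~(\ref{eq}), use (F3) to define an atom $h$ that expresses $\#M\geq k$
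by a circuit whose inputs are the literals $\no\ p(i)$. All atoms of this
circuit have the same values in $I^+$ and $M^+$. Add the definitions
\[
a_i\ar p(i),\qquad a_i\ar\no\ p(i),\qquad g\ar h\land a_1\land\dots\land a_n .
\]
Then $g\in I^+$ iff $\#I=\#M\geq k$, and the size of the program is $O(n)$.\qed

\section{Related Work}\label{sec:rw}

Lifschitz \cite{lif22} and Fandinno and Lifschitz \cite{fl25} developed
deductive systems for verifying that programs with counting are strongly
equivalent. The work closest to Theorem~\ref{thm3} is that of Bomanson and
Janhunen \cite{bj13}, who translate cardinality rules using merging and sorting
networks. Our argument for eliminating auxiliary definitions is a variant of a
standard one \cite{fer11}. Our lower bound uses the requirement that stable
models correspond one to one. It says nothing about translations that may
multiply them.

Linear lower bounds on the monotone complexity of threshold functions are
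surveyed by Dunne \cite{dun88}. Superlinear bounds were known for two related
problems. A comparator network that selects the $k$ largest of $n$ elements,
with $k\leq n/2$, needs $\Omega(n\log k)$ comparators \cite{ale69}. A monotone
circuit that computes all $n$ threshold functions at once needs
$\Omega(n\log n)$ gates; see \cite{pv76}. Theorem~\ref{thm1} shows that neither
bound extends to monotone circuits for a single threshold.

Several ingredients of the construction come from earlier work.
Condition~(\ref{cert}) expresses an upper bound on one quantity by a lower bound
on the rest of a fixed total. This is the idea of Berkowitz's
pseudo-complements for slice functions \cite{ber82}. The proof of
Lemma~\ref{tower} follows the analysis of random 2-lifts by Bilu and Linial
\cite{bl06}. The buckets in Lemma~\ref{sparse} form a superimposed code of
Kautz and Singleton \cite{ks64}. The reduction of majority to counting rare
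ones and zeros uses an approximate halver in the sense of \cite{aks83}. The
parameters of our circuits are far too large for use in a grounder.

Encodings of cardinality constraints by clauses raise similar questions,
because unit propagation is closely related to monotone computation
\cite{bes09}. Bailleux \cite{bai10} asks whether arc consistency can be
maintained by an encoding of linear size. Krapivin et al.\ \cite{kps26} report
$O(n\log k)$ as the best known size of a propagation-complete encoding for
large $k$. Unit propagation through a clause of length $l$ can be simulated by
$O(l)$ monotone gates, using conjunctions of prefixes and suffixes. So
Theorem~\ref{thm2} applies to any set of clauses in which unit propagation from
a set of true inputs reaches a conflict exactly when that set has at least $k$
elements. For $4\leq k\leq n/2$, such clauses contain $\Omega(n\log\log k)$
occurrences of literals. We do not claim a matching upper bound for full arc
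consistency.

\end{document}
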